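\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{Tight Bounds on the High-SNR Reliability of Continuous-Time Wiener Phase Noise Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error exponents of a continuous-time Wiener phase noise channel are analyzed for rectangular pulses, a power constraint on each codeword, and an integrate-and-dump receiver with $L=\lceil\SNR^\alpha\rceil$ samples per symbol. The fading caused by filtering is retained. For $0<d<\min\{1,2\alpha\}$, the largest rate with error exponent $\SNR^d$ is determined up to a bounded term at high signal-to-noise ratio (SNR). As $d\to0$, its pre-log tends to the lower bound of Barletta and Kramer on the capacity pre-log. For $0<\alpha<1/2$ and positive rates $(\rho+o(1))\ln\ln\SNR$ with $0\le\rho<1$, which include all fixed rates, the reliability function is asymptotic to $(7.027\ldots)(1-\rho)L^2/\gamma^2$. Here $\gamma^2$ is the phase variance per symbol, and the constant comes from Euler's elastica.
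\end{abstract}

\section{Introduction}

A receiver filter that averages a carrier with a drifting phase also attenuates it by a random factor $F$. Shorter filters reduce this fading, at the price of more samples per symbol. For Wiener phase noise the law of $F$ was studied in \cite{FV}, and Ghozlan and Kramer \cite{GK} showed that an order of $\SNR^{1/3}$ samples per symbol lets amplitude modulation reach the pre-log $1/2$. With $L=\lceil\SNR^\alpha\rceil$ samples, Barletta and Kramer \cite{BK} obtained the following lower bound to the capacity pre-log:
\begin{equation}\label{eq:BK}
\min\{2\alpha,\ (1+\alpha)/2,\ 3/4\}.
\end{equation}

Capacity upper bounds are available for the simplified model with $F=1$ \cite{BKup,BR1,BR2}. With the fading included, error probabilities of particular modulation formats were analyzed in \cite{FGV,DS}, and by large deviations in \cite{DGZ}. We know of no earlier result that gives the growth with SNR of the best error exponent over all codes.

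Error exponents depend on how often $F$ is small. The phase modulation bound in \cite{BK} handles this event through the claim that $\Ex[|F|^{-2}]$ is finite. We show that this moment is infinite for every filter length. The bound \eqref{eq:BK} remains true, but the fades limit the reliability of every code.

This paper determines how far \eqref{eq:BK} can be strengthened into a statement about error probability, in the model of \cite{BK} with rectangular pulses. Theorem~\ref{th:1} shows that, for $0<d<\min\{1,2\alpha\}$, the largest pre-log compatible with the error exponent $\SNR^d$ is
\begin{equation}\label{eq:total}
\min\Big\{2\alpha-d,\ \frac{1-d}{2}+\frac{(\min\{\alpha,1/2\}-d)^+}{2}\Big\},
\end{equation}
and it gives the rate up to $O(1)$. Theorem~\ref{th:2} gives the reliability function at low rates for $\alpha<1/2$, including the leading constant.

The detection statistics are those of \cite{GK,BK}. Geometric amplitude spacing and the resulting $\ln\ln\SNR$ term are familiar from noncoherent fading \cite{LM}. The converses adapt Berlekamp's zero-rate argument \cite{SGB}, the submersion criterion for positive densities \cite{BAL}, and Malliavin's integration by parts \cite{Nu}. The versions needed here are proved in full.

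\emph{Notation:} We write $P=\SNR$, $j=\sqrt{-1}$, and $x^+=\max\{x,0\}$. The Euclidean and supremum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The positive constants $c,C$ may change from line to line, and never depend on $P$, the block length, or the code. The relation $f\asymp g$ means $cg\le f\le Cg$.

The affinity of two finite measures is $\A(\mu,\nu)=\int\sqrt{\mathrm d\mu\,\mathrm d\nu}$. It is multiplicative over products, monotone in each measure, and weakly upper semicontinuous. It does not decrease when the same map is applied to both measures. For probability measures, $-2\ln\A$ is at most the Kullback--Leibler divergence.

\section{System model}

\subsection{Signals and Receiver}
The symbol time is one, and the input waveform equals $x_k\in\mathbb C$ on $[k-1,k)$, for $k=1,\dots,M$. The channel multiplies it by $e^{j\Theta(t)}$ and adds circularly symmetric white Gaussian noise of unit spectral density. The phase $\Theta$ is a Wiener process with variance $\gamma^2$ per unit time and an arbitrary independent initial value. The parameter $\gamma>0$ is fixed.

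Let $L=\lceil P^\alpha\rceil$ with $\alpha>0$, and put $\Delta=1/L$ and $\sigma=\gamma\sqrt\Delta$. The integrate-and-dump outputs are \cite{BK}
\begin{equation}\label{eq:model}
Y_n=\sqrt\Delta\,x_{\lceil n/L\rceil}H_n+W_n,\qquad H_n=e^{j\Theta_n}F_n,\qquad \Theta_{n+1}=\Theta_n+N_n,
\end{equation}
where $\Theta_n=\Theta((n-1)\Delta)$ and the $W_n$ are iid $\mathcal{CN}(0,1)$. For a continuous path $\theta$ on $[0,1]$ with $\theta(0)=0$, define
\[
F(\theta)=\int_0^1e^{j\theta(t)}\dd t,\qquad \Gamma(\theta)=(F(\theta),\theta(1))\in\mathbb C\times\mathbb R=\mathbb R^3 .
\]
The pairs $(F_n,N_n)$ are iid copies of $(F,N)=\Gamma(\sigma B)$, where $B$ is a standard Wiener process. The $L$ outputs of symbol $k$ form the vector $\mathbf Y_k$.

Let $Q_x$ be the law of $(\mathbf Y_1,\Theta(1))$ when $x_1=x$ and $\Theta(0)=0$. By circular symmetry of the noise, the pairs
\begin{equation}\label{eq:blocks}
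\big(e^{-j\Theta(k-1)}\mathbf Y_k,\ \Theta(k)-\Theta(k-1)\big),\qquad k=1,\dots,M,
\end{equation}
are independent, with laws $Q_{x_k}$.

\subsection{Codes and Reliability}
Every codeword satisfies $\sum_k|x_k|^2\le MP$, and there is no feedback. Let $p(M,R)$ be the infimum of the average error probability over codes with $\lceil e^{MR}\rceil$ messages. Define
\[
E(R)=\limsup_{M\to\infty}-\frac1M\ln p(M,R),\qquad R(D)=\sup\{R>0:E(R)\ge D\}.
\]
Thus $M\to\infty$ first. Throughout, $P$ is taken sufficiently large.

In a code with average error probability $p$, at least half of the messages have error probability at most $2p$. We call these messages \emph{good}. If two good messages have codewords $\mathbf x,\mathbf x'$ and output densities $p_{\mathbf x},p_{\mathbf x'}$, then
\begin{equation}\label{eq:pair}
4p\ge\int\min\{p_{\mathbf x},p_{\mathbf x'}\}\stackrel{(a)}{\ge}\frac12\A(p_{\mathbf x},p_{\mathbf x'})^2\stackrel{(b)}{\ge}\frac12\prod_{k=1}^M\A(Q_{x_k},Q_{x_k'})^2 .
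\end{equation}
Step $(a)$ is the Cauchy--Schwarz inequality. Step $(b)$ holds because the output is a fixed function of $\Theta(0)$ and the pairs \eqref{eq:blocks}.

\subsection{Deep Fades}
Let $\mathcal H$ be the Hilbert space of absolutely continuous paths with $h(0)=0$ and finite energy $J(h)=\frac12\int_0^1h'(t)^2\dd t$, normed by $\sqrt{2J}$. The least energy of a complete fade is
\begin{equation}\label{eq:J0}
J_0=\min\{J(h):h\in\mathcal H,\ F(h)=0\}=14.05\ldots
\end{equation}
Indeed, $h$ is the tangent angle of a plane curve of unit length. The curve returns to its starting point exactly when $F(h)=0$, and $2J(h)$ is the integral of its squared curvature. Among such curves this integral has minimum $28.109\ldots$, attained by one lobe of Euler's figure-eight elastica \cite[Prop.~2.6]{Mi}. The same loop governs ring closure of stiff polymers \cite{YS}.

Appendix~\ref{app:density} shows that, for every $\sigma>0$, the law of $F$ dominates a positive multiple of Lebesgue measure on a disc centered at $0$. Since $|z|^{-2}$ is not integrable there,
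\begin{equation}\label{eq:infinite}
\Ex\big[|F|^{-2}\big]=\infty\qquad\text{for every }\sigma>0 .
\end{equation}
Hence the finite constant $K_{\bar\Delta}$ of \cite[Sec.~III-B]{BK} does not exist. We use tail bounds in its place.

\section{Lower bound on the rate}\label{sec:ach}
Fix $0<d<\min\{1,2\alpha\}$ and let $D$ be a constant multiple of $P^d$. Define
\begin{gather}
\eps=\max\Big\{\sqrt{D/L^3},\,D/L^2\Big\},\qquad s(a)=\frac1\eps\ln\Big(1+\frac{\eps a}{\sqrt D}\Big),\qquad a_i=s^{-1}(i),\label{eq:def1}\\
K_\parallel=s(\sqrt P),\qquad K_\angle=\max\Big\{1,\big(\min\{L,\sqrt P\}/D\big)^{1/2}\Big\}.\label{eq:def2}
\end{gather}
Up to constant factors, $K_\parallel$ and $K_\angle$ will be the numbers of amplitudes and phases. Put
\begin{equation}\label{eq:r}
r_\parallel=\min\Big\{\frac{1-d}2,\frac{3\alpha-d}2,2\alpha-d\Big\},\qquad
r_\angle=\frac{(\min\{\alpha,\frac12\}-d)^+}{2},\qquad
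\alpha_d=\max\Big\{\frac13,\frac{1+d}4\Big\}.
\end{equation}
The quantity $\eps\sqrt{P/D}$ grows as a power of $P$ if $\alpha<\alpha_d$, and is bounded otherwise. In the first case $K_\parallel\asymp\eps^{-1}\ln P$, and in the second $K_\parallel\asymp\sqrt{P/D}$. Therefore
\begin{equation}\label{eq:K}
\ln(K_\parallel K_\angle)=(r_\parallel+r_\angle)\ln P+1(\alpha<\alpha_d)\ln\ln P+O(1).
\end{equation}
We show that this rate, less a constant, is achievable with exponent $D$.

The receiver first sums windows of $n_0=\max\{1,\lfloor L/\sqrt P\rfloor\}$ consecutive samples and divides by $\sqrt{n_0}$. It keeps $\ell=\lfloor L/n_0\rfloor$ disjoint windows per symbol, including one at each end of the symbol. Their duration $\Delta_0=n_0\Delta$ satisfies $1/2\le\ell\Delta_0\le1$, and $\ell\asymp\min\{L,\sqrt P\}$.

In the rest of this section $Y_n,H_n,F_n,W_n$ refer to windows, and $\ell$ replaces $L$ in \eqref{eq:def1}--\eqref{eq:def2}. This preserves \eqref{eq:K}, whose leading terms are constant in $\alpha\ge1/2$. Put $T=\lceil\ln P\rceil$. For large $P$ we have $DT\le\ell^2$ and $\eps T\le1$.

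\subsection{Amplitude Modulation}
We use the amplitudes $a_i$ with integer $i\in[K_\parallel/2,K_\parallel]$. Each such amplitude $a$ satisfies
\begin{equation}\label{eq:amin}
\sqrt P\ge a\ge\frac{\sqrt D}{\eps}\Big(\sqrt{1+\eps\sqrt{P/D}}-1\Big)\ge c\min\Big\{\sqrt P,\frac{\sqrt D}\eps\Big\}\ge c\ell .
\end{equation}
Suppose $|x_k|=a=a_i$. Write $\mathbf Y_k=\mathbf S+\mathbf W$, where the noiseless part satisfies $\|\mathbf S\|\le a$. Let $V=\|\mathbf Y_k\|^2-\ell$ and $\beta=\ell\Delta_0\Ex|F_n|^2\ge1/4$. Then
\[
V-\beta a^2=a^2\Delta_0\sum_n\big(|F_n|^2-\Ex|F_n|^2\big)+2\Re\langle\mathbf S,\mathbf W\rangle+\big(\|\mathbf W\|^2-\ell\big).
\]
Bernstein's inequality \cite[Thm.~2.8.1]{Ve} states that a sum of $\ell$ independent centered variables of subexponential norm at most $\kappa$ exceeds $C\kappa(\sqrt{\ell t}+t)$ in modulus with probability at most $2e^{-t}$. Since $0\le1-|F(\theta)|^2\le2\|\theta\|_\infty^2$, it applies to the first sum with $\kappa=C/\ell$. It applies to the last term with $\kappa=C$. The middle term is Gaussian given $\mathbf S$. Thus, with probability at least $1-6e^{-t}$,
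\begin{equation}\label{eq:V}
|V/\beta-a^2|\le C\Big(a^2\ell^{-2}(\sqrt{\ell t}+t)+a\sqrt t+\sqrt{\ell t}+t\Big).
\end{equation}

Take $t=\zeta Dm$, where $1\le m\le T$ and $\zeta\le1$ is a small constant. Then $t\le\ell^2$, so \eqref{eq:amin} gives $\sqrt{\ell t}+t\le Ca\sqrt t$. By \eqref{eq:V}, the estimate $\hat a=\sqrt{V^+/\beta}$ satisfies
\[
|\hat a-a|\le|V/\beta-a^2|/a\le C\sqrt\zeta\,m\,(\eps a+\sqrt D).
\]
Since $\eps m\le1$, a small enough $\zeta$ gives
\[
|s(\hat a)-i|=\frac1\eps\Big|\ln\Big(1+\frac{\eps(\hat a-a)}{\eps a+\sqrt D}\Big)\Big|<\frac m2 .
\]
Rounding $s(\hat a)$ to the nearest allowed index therefore yields
\begin{equation}\label{eq:tail}
\Pr(\text{index error}\ge m)\le Ce^{-cDm},\qquad m=1,\dots,T .
\end{equation}
By \eqref{eq:blocks}, the errors in different symbols are independent.

\subsection{Phase Modulation}
If $K_\angle<2$ we keep the phase constant. Otherwise we set $\angle x_k-\angle x_{k-1}=2\pi i_k/\lfloor K_\angle\rfloor$ for $k\ge2$. The receiver estimates this increment by the phase difference between the first window of symbol $k$ and the last window of symbol $k-1$.

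Let $0<\psi\le\pi$. Suppose that $|\Theta(t)-\Theta(k-1)|\le\psi/4$ on both windows. Then in each window $|H_n|\ge1/2$, and $\angle H_n$ is within $\psi/4$ of $\Theta(k-1)$. Suppose also that $|W_n|\le\psi a\sqrt{\Delta_0}/16$ in each window, where $a$ is the amplitude sent there. The noise then turns each sample by at most $\arcsin(\psi/8)<\psi/4$, so the total phase error is less than $\psi$.

By the reflection principle and \eqref{eq:amin}, these conditions fail with probability at most $Ce^{-c\ell\psi^2}$. A circular index error of at least $m$ requires a phase error of at least $m\pi/K_\angle$. Since $\ell/K_\angle^2\ge D$, the bound \eqref{eq:tail} holds for the phase indices too, whatever amplitudes are sent. Different $k$ use disjoint windows. By circular symmetry of the noise and independence of the phase increments, the errors are again independent.

\subsection{Coding}
We code the two index sequences separately. Each alphabet has $q\le P$ letters. Give it the metric $\mathrm{dist}(i,i')=\min\{|i-i'|,T\}$, with circular differences for phases, and add distances over positions.

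We have $\sum_{i'}e^{-\mathrm{dist}(i,i')}\le3+qe^{-T}\le4$. Hence a ball of radius $2bM$ contains at most $(4e^{2b})^M$ words. Greedy selection gives a code with minimum distance greater than $2bM$ and rate at least $(\ln q-2b-\ln4)^+$.

Nearest-neighbor decoding fails only if the estimated sequence is at distance more than $bM$ from the one sent. With $c$ as in \eqref{eq:tail}, each position satisfies $\Ex[e^{cD\,\mathrm{dist}/2}]\le2$ for large $P$. The error probability is therefore at most $2^Me^{-cbDM/2}$, which is at most $e^{-2DM}$ for $b=6/c$. The phase code has length $M-1$, which does not affect the limit. The power constraint holds by \eqref{eq:amin}. We conclude that
\begin{equation}\label{eq:ach}
R(D)\ge\ln(K_\parallel K_\angle)-C .
\end{equation}

\section{Lower bound on the error probability}\label{sec:conv}
We now show that no code exceeds \eqref{eq:ach} by more than a constant. We return to the full output \eqref{eq:model}, and to \eqref{eq:def1}--\eqref{eq:def2} as written.

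\subsection{Nearby Symbols}
For $z\in\mathbb R^3$, let $\mu_z$ be the law of $(e^{z_1+jz_2}F,\,N+z_3)$. Appendix~\ref{app:aff} gives absolute constants $c_0\le1$ and $C$ such that, whenever $\sigma,|u|,|z_i|\le c_0$,
\begin{align}
-\ln\A(\mu_0,\mu_z)&\le C\Big(1+\frac{|z_1|+z_2^2+z_3^2}{\sigma^2}\Big),\label{eq:A1}\\
-\ln\A(\mu_0,\mu_{(u,0,0)})&\le C\Big(\sigma^2+\min\Big\{\frac{u^2}{\sigma^4},\frac{|u|}{\sigma^2}\Big\}\Big).\label{eq:A2}
\end{align}
Let $x'=xe^{u+j\phi}+\delta$, with real $|u|,|\phi|\le c_0$ and $\delta\in\mathbb C$. We claim that, for large $L$,
\begin{equation}\label{eq:symbol}
-\ln\A(Q_x,Q_{x'})\le C\Big(1+|\delta|^2+\min\{L^3u^2,L^2|u|\}+\min\{L,|x|\}\phi^2\Big),
\end{equation}
where $C$ depends only on $\gamma$. Both cases below use $L^2u^2\le\min\{L^3u^2,L^2|u|\}$.

Suppose first that $|x|\le L$. Let $w=1/(2+|x|)$, and let $h$ be the trapezoid that vanishes at $0$ and $1$ and equals $\phi$ on $[w,1-w]$. Write $x'e^{j\Theta}=(x'e^{-jh})e^{j(\Theta+h)}$. Compare the law of $(\Theta+h,\mathbf Y_1)$ under $x'$ with that of $(\Theta,\mathbf Y_1)$ under $x$. By the chain rule, the Cameron--Martin formula, and Bessel's inequality, their divergence is at most
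\[
\frac{J(h)}{\gamma^2}+\int_0^1|x'e^{-jh(t)}-x|^2\dd t\le\frac{\phi^2}{\gamma^2w}+C\big(|\delta|^2+|x|^2u^2+w|x|^2\phi^2\big).
\]
Since $h(1)=0$, this proves \eqref{eq:symbol}.

Suppose next that $|x|>L$, and put $x''=xe^{u+j\phi}$. Transform each pair $(F_n,N_n)$ as in the definition of $\mu_z$, using
\[
z=(u,\phi,\phi)\ \text{ for }n=1,\qquad z=(u,0,0)\ \text{ for }1<n<L,\qquad z=(u,0,-\phi)\ \text{ for }n=L .
\]
This multiplies every $H_n$ by $e^{u+j\phi}$ and preserves $\Theta(1)$. It thus turns the noiseless output $\mathbf S_x$ of $x$ into that of $x''$. Apply \eqref{eq:A1} to the two end samples and \eqref{eq:A2} to the others, and use $L|u|\le1+L^2u^2$. The laws of $(\mathbf S_x,\Theta(1))$ and $(\mathbf S_{x''},\Theta(1))$ then have affinity at least
\[
\exp\big(-C(1+L\phi^2+\min\{L^3u^2,L^2|u|\})\big).
\]
Given a common value $\mathbf s$ of these noiseless vectors, the outputs under $x$ and $x'$ are Gaussian with means $\mathbf s$ and $(x'/x'')\mathbf s$. Since $\|\mathbf s\|\le|x''|$, the means differ by at most $|\delta|$. The two Gaussian laws have affinity at least $e^{-|\delta|^2/4}$, and \eqref{eq:symbol} follows.

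\subsection{Counting Codewords}
For $i\ge0$, put $t_i=a_i/\sqrt P$. Divide the annulus $a_i\le|x|<a_{i+1}$ into $n_i=\lceil2\pi K_\angle(1+t_i)/c_0\rceil$ equal sectors, called cells.

If $x,x'$ lie in one cell, then $|x'|+\sqrt D/\eps=e^u(|x|+\sqrt D/\eps)$ with $|u|\le\eps$. Hence $x'=xe^{u+j\phi}+\delta$ with $|\delta|\le2\sqrt D$ and $|\phi|\le2\pi/n_i$. The definition of $\eps$ gives $\min\{L^3\eps^2,L^2\eps\}=D$. Moreover $a_{i+1}\le2a_i+2\sqrt D\le2\sqrt P(1+t_i)$, so $\min\{L,|x|\}\phi^2\le2D$. By \eqref{eq:symbol},
\begin{equation}\label{eq:cell}
-\ln\A(Q_x,Q_{x'})\le C_1D ,
\end{equation}
where $C_1$ depends only on $\gamma$.

By the power constraint, the annuli visited by a codeword satisfy $\sum_kt_{i_k}\le M$. Convexity of $s^{-1}$ gives $t_i\ge i/K_\parallel$ for $i\ge K_\parallel$, and so $t_i\ge i/K_\parallel-1$ for all $i$. The number of cell sequences that contain a codeword is therefore at most
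\[
\Big(e^2\sum_{i\ge0}n_ie^{-2t_i}\Big)^M\le\Big(CK_\angle\sum_{i\ge0}e^{-t_i}\Big)^M\le(C_2K_\parallel K_\angle)^M .
\]
If $R>\ln(C_2K_\parallel K_\angle)$ and $M$ is large, two good messages share a cell sequence. Then \eqref{eq:pair} and \eqref{eq:cell} give
\begin{equation}\label{eq:conv}
p(M,R)\ge\tfrac18e^{-2C_1DM}.
\end{equation}
Use \eqref{eq:conv} with $D=P^d/(4C_1)$ and \eqref{eq:ach} with $D=P^d$. Together with \eqref{eq:K}, they prove the following result.

\begin{theorem}\label{th:1}
Consider the channel \eqref{eq:model} with $L=\lceil\SNR^\alpha\rceil$. Fix $\gamma>0$, $\alpha>0$, and $0<d<\min\{1,2\alpha\}$. With the notation \eqref{eq:r}, as $\SNR\to\infty$,
\[
R(\SNR^d)=(r_\parallel+r_\angle)\ln\SNR+1(\alpha<\alpha_d)\ln\ln\SNR+O(1).
\]
\end{theorem}

\section{Reliability at low rates}
We turn to exponents of order $\Lambda=L/\sigma^2=L^2/\gamma^2$, which correspond to the endpoint $d=2\alpha$. Fix $0<\alpha<1/2$. Let the rate $R>0$ depend on $P$ so that $R/\ln\ln P\to\rho\in[0,1)$. Fix $0<\eta<1-\rho$. Constants in this section may depend on $\eta$.

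\subsection{Amplitude Modulation}
Schilder's theorem \cite[Thm.~5.2.3]{DZ} states that $\limsup_{\sigma\to0}\sigma^2\ln\Pr(\sigma B\in\mathcal C)\le-\inf_{\mathcal C}J$ for closed sets of paths $\mathcal C$, and that the level sets of $J$ are compact. Hence there is $r\in(0,1)$ with $\Pr(|F|\le r)\le e^{-(J_0-\eta)/\sigma^2}$ for small $\sigma$.

Let $G=\Delta\sum_{n=1}^L|F_n|^2$. If $G<\eta r^2$, then at least $(1-\eta)L$ samples have $|F_n|\le r$. Thus
\begin{equation}\label{eq:G}
\Pr(G<\eta r^2)\le2^Le^{-(1-\eta)(J_0-\eta)\Lambda}.
\end{equation}
Choose a constant $g>2/(r\sqrt\eta)$ with $g^2\ge2J_0/\gamma^2$. Use all amplitudes $Lg^{2i}\le\sqrt P$ with integer $i\ge1$. Their number is $q\asymp\ln P$, because $\alpha<1/2$.

The receiver decides for the amplitude $a$ when $a/g<\|\mathbf Y_k\|\le ga$. The decision is correct if, in that symbol, $G\ge\eta r^2$ and the noise has norm at most $gL$. The noise condition fails with probability at most $2^Le^{-g^2L^2/2}$. Symbol errors are therefore independent, each with probability at most $p_0$, where $p_0$ is twice the right side of \eqref{eq:G}.

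Greedy selection gives a code with Hamming distance at least $(1-\rho-\eta)M$ and rate at least $(\rho+\eta)\ln q-\ln2>R$. Its error probability is at most $2^Mp_0^{(1-\rho-\eta)M/2}$. Hence
\begin{equation}\label{eq:low}
\liminf_{P\to\infty}\frac{E(R)}\Lambda\ge\frac{(1-\rho-\eta)(1-\eta)(J_0-\eta)}2 .
\end{equation}

\subsection{A Common Output for Two Codewords}
Appendix~\ref{app:steer} gives a constant $b\in(0,1)$ with the following property. For large $L$, every value of $\Theta(0)$, every complex $w$ with $|w|\le b$, and every $0<\delta\le1$,
\begin{equation}\label{eq:steer}
\Pr\big(|H_1|\le\delta,\ |H_n-w|\le\delta\text{ for }2\le n\le L\big)\ge(\delta/L)^{3L}\exp\big(-\Lambda[\eta+J_0\,1(|w|<b^2)]\big).
\end{equation}
Define the \emph{level} of $x\in\mathbb C$ as $\lfloor\log_{1/b}\min\{\max\{|x|,1\},P\}\rfloor$. From now on $q\asymp\ln P$ denotes the number of levels. For codewords $\mathbf x,\mathbf x'$, let $n(\mathbf x,\mathbf x')$ count the positions where $x_k$ has a higher level than $x_k'$. We steer both codewords toward the vector $\mathbf y^\circ$ with blocks
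\[
\mathbf y_k^\circ=\sqrt\Delta\,v_k\,(0,1,\dots,1),\qquad v_k=b\min\{|x_k|,|x'_k|\}.
\]

Suppose $\mathbf x$ is sent, with noiseless output blocks $\mathbf S_k$. If $|x_k|\le1/b$, then $\|\mathbf S_k-\mathbf y_k^\circ\|\le2/b$ always holds. Otherwise it is implied by the event in \eqref{eq:steer} for symbol $k$, with $w=v_k/x_k$ and $\delta=1/|x_k|$. In that case $|w|<b^2$ means $|x_k'|<b|x_k|$. Then either $x_k$ has the higher level or $|x_k|>P$, and the latter occurs in at most $M/P$ positions.

Apply \eqref{eq:steer} symbol by symbol, using the Markov property and $\sum_k\ln(1+|x_k|)\le M\ln(1+\sqrt P)$. We get
\[
\Pr\big(\|\mathbf S-\mathbf y^\circ\|^2\le4M/b^2\big)\ge\exp\big(-\Lambda[\eta M+J_0n(\mathbf x,\mathbf x')+J_0M/P]-CML\ln P\big).
\]
The density $p_{\mathbf x}(\mathbf y)$ is at least this probability times $\pi^{-ML}\exp(-2\|\mathbf y-\mathbf y^\circ\|^2-8M/b^2)$. The last function has integral $2^{-ML}e^{-8M/b^2}$, and it is the same for $\mathbf x'$. Since $L\ln P=o(\Lambda)$, for large $P$ and every $M$ we obtain
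\begin{equation}\label{eq:overlap}
\int\min\{p_{\mathbf x},p_{\mathbf x'}\}\ge\exp\Big(-\Lambda\big[J_0\max\{n(\mathbf x,\mathbf x'),n(\mathbf x',\mathbf x)\}+2\eta M\big]\Big).
\end{equation}

\subsection{Choice of the Two Codewords}
Fix a large $P$ and an integer $m$, and let $k_0=\lfloor(1-\eta)MR/\ln q\rfloor\le M$. Some $e^{\eta MR}/2$ or more good messages have the same levels in the first $k_0$ positions. We select a pair among them by the halving argument of \cite{SGB}.

Orient each pair from $\mathbf x$ to $\mathbf x'$ so that $n(\mathbf x,\mathbf x')\ge n(\mathbf x',\mathbf x)$. Repeatedly choose a word that points to at least half of the other remaining words, and keep only the words it points to. For large $M$ this produces $\mathbf x^1,\dots,\mathbf x^{2^m}$ with every pair oriented in increasing order.

Choose a depth uniformly in $\{0,\dots,m-1\}$ and a uniform dyadic block of $\{1,\dots,2^m\}$ at that depth. Then choose $i$ and $i'$ independently and uniformly in its left and right halves. Fix a position $k$, and let $\pi_l,\pi_r$ be the distributions of the level at $k$ in the two halves.

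Along nested blocks, the level distributions form a martingale in the probability simplex, with increments $\pm(\pi_l-\pi_r)/2$. Orthogonality of the increments gives $\Ex\|\pi_l-\pi_r\|^2\le4/m$. The probability that $x_k^i$ has a higher level than $x_k^{i'}$ is therefore at most
\[
\tfrac12+\tfrac12\Ex\|\pi_l-\pi_r\|_1\le\tfrac12+\sqrt{q/m}.
\]
Sum over $k>k_0$. For some pair, the maximum in \eqref{eq:overlap} is at most $(M-k_0)(1/2+\sqrt{q/m})$. Use \eqref{eq:pair}, and let $M\to\infty$ and then $m\to\infty$. This gives
\begin{equation}\label{eq:up}
\frac{E(R)}\Lambda\le\frac{J_0}2\Big(1-\frac{(1-\eta)R}{\ln q}\Big)+2\eta .
\end{equation}
We have $R/\ln q\to\rho$. Letting $P\to\infty$ and then $\eta\to0$ in \eqref{eq:low} and \eqref{eq:up} proves our second result.

\begin{theorem}\label{th:2}
Consider the channel \eqref{eq:model} with $L=\lceil\SNR^\alpha\rceil$. Fix $\gamma>0$ and $0<\alpha<1/2$. If $R>0$ and $R/\ln\ln\SNR\to\rho\in[0,1)$, then
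\[
\lim_{\SNR\to\infty}\frac{\gamma^2E(R)}{L^2}=(1-\rho)\frac{J_0}2,\qquad\text{where }\frac{J_0}2=7.027\ldots
\]
\end{theorem}

\section{Discussion}
The sum $r_\parallel+r_\angle$ equals \eqref{eq:total}. For $\alpha\le1/3$ it is $2\alpha-d$, and for $\alpha\ge1/2$ it is $\max\{3/4-d,(1-d)/2\}$. In between it has three pieces:
\[
r_\parallel+r_\angle=\begin{cases}(1+\alpha)/2-d,&0<d\le\alpha,\\ (1-d)/2,&\alpha\le d\le4\alpha-1,\\ 2\alpha-d,&4\alpha-1\le d<2\alpha.\end{cases}
\]

Letting $d\to0$ proves \eqref{eq:BK} without the moment in \eqref{eq:infinite}. Every smaller pre-log is achievable with an exponent that grows as a power of the SNR. Section~\ref{sec:conv} also applies with $d=0$ and $D=1$, and shows that the exponent stays bounded at every larger pre-log. This last statement does not assert that the exponent is zero, so it is not a converse for capacity.

The three terms of $r_\parallel$ come, in order, from the additive noise, the Gaussian fluctuations of the average fading, and its exponential tail. The third term is never the smallest at $d=0$, so a capacity analysis does not see it. Because of this term, the cube-root oversampling of \cite{GK,BK} reaches the amplitude pre-log $(1-d)/2$ only for $d\le1/3$. For larger $d$, the condition $\alpha\ge(1+d)/4$ is necessary and sufficient.

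At any fixed positive rate, cube-root oversampling gives an exponent asymptotic to $(7.027\ldots)\,\SNR^{2/3}/\gamma^2$. Without phase noise the exponent is of order $\SNR$. Amplitude modulation with energy detection and hard decisions attains the constant in Theorem~\ref{th:2}.

\section{Conclusions}
For rectangular pulses and an integrate-and-dump receiver, we have found matching high-SNR bounds on the tradeoff between rate, error exponent, and oversampling, with the filtered phase noise treated exactly. For exponents $\SNR^d$ with $0<d<\min\{1,2\alpha\}$, the bounds on the rate differ by a constant, which we have not identified. At the low rates of Theorem~\ref{th:2} and for $\alpha<1/2$, the leading term of the reliability function is set by the least energy of a complete fade.

\appendices
\section{A lower bound to the law of $(F,N)$}\label{app:density}
Here $|A|$ denotes Lebesgue measure in $\mathbb R^3$, and paths carry the supremum norm.

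\begin{lemma}\label{lem}
Let $Z$ be a continuously differentiable map from paths to $\mathbb R^3$ whose derivative at $h\in\mathcal H$ maps $\mathcal H$ onto $\mathbb R^3$. Let $\eta,\lambda>0$ and $\mathcal U=\{\theta:\|\theta-h\|_\infty\le1\}$. There are $r,\kappa_0>0$ and a positive function $\kappa$ on $(0,\infty)$, with $\kappa(s)\ge\kappa_0e^{-(J(h)+\eta)/s^2}$ for $s\le1$, such that
\[
\Pr\big(sB\in\mathcal U,\ \tilde Z(sB)\in A\big)\ge\kappa(s)|A| .
\]
This holds for every $\lambda$-Lipschitz map $\tilde Z$ on $\mathcal U$ with $\|\tilde Z-Z\|\le r$ on $\mathcal U$, and every Borel set $A$ in the ball of radius $r$ about $Z(h)$.
\end{lemma}

\begin{IEEEproof}
Choose orthonormal $g_1,g_2,g_3\in\mathcal H$ on whose span the derivative is bijective, and write $g_y=\sum_iy_ig_i$. Decompose $h=g_{y_0}+h^\perp$ orthogonally. Likewise write $B=g_\xi+B^\perp$, where $\xi$ is standard Gaussian in $\mathbb R^3$ and independent of $B^\perp$.

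Let $U$ be a ball about $y_0$, of radius at most $1/2$, on which $\|y\|^2\le\|y_0\|^2+2\eta$. By the inverse function theorem, for some $r>0$ the map $\psi(y)=Z(g_y+h^\perp)$ has a continuous right inverse $\psi^{-1}$ from the closed ball of radius $3r$ about $Z(h)$ into $U$.

Condition on $B^\perp$, and suppose that $\|sB^\perp-h^\perp\|_\infty\le\delta=\min\{1/2,r/\lambda\}$. Since $\|g_y\|_\infty\le\|y\|$, the paths $g_y+sB^\perp$ with $y\in U$ lie in $\mathcal U$. The map $\tilde\psi(y)=\tilde Z(g_y+sB^\perp)$ is $\lambda$-Lipschitz and within $2r$ of $\psi$ on $U$. For $z\in A$, the map $w\mapsto z+w-\tilde\psi(\psi^{-1}(w))$ sends the ball of radius $3r$ into itself. Brouwer's fixed point theorem gives $z\in\tilde\psi(U)$. Hence $|U\cap\tilde\psi^{-1}(A)|\ge\lambda^{-3}|A|$.

On $U$, the density of $s\xi$ is at least $(2\pi s^2)^{-3/2}e^{-(\|y_0\|^2/2+\eta)/s^2}$. By the Cameron--Martin formula and symmetry, the condition on $B^\perp$ has probability at least $e^{-J(h^\perp)/s^2}\Pr(\|sB^\perp\|_\infty\le\delta)$. The last probability is positive and nonincreasing in $s$. Multiply these bounds and use $J(h)=\|y_0\|^2/2+J(h^\perp)$.
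\end{IEEEproof}

The map $\Gamma$ is Lipschitz, and its derivative at $h$ is $g\mapsto(j\int ge^{jh},g(1))$. If this is not onto, then $\int g\,(c_1\cos h+c_2\sin h)+c_3g(1)=0$ for all $g\in\mathcal H$ and some nonzero real vector $(c_1,c_2,c_3)$. This forces $c_1\cos h+c_2\sin h\equiv0$ and $c_3=0$, so $h$ is constant. Lemma~\ref{lem} thus applies with $Z=\tilde Z=\Gamma$ at every nonconstant $h$. The choice $h(t)=2\pi t$ has $F(h)=0$, and proves the claim preceding \eqref{eq:infinite}.

Now let $\mathcal K\subset\mathcal H$ be a set of nonconstant paths of energy at most $\bar J$ such that $\Gamma(\mathcal K)$ is compact. Cover $\Gamma(\mathcal K)$ by finitely many of the open balls of radius $r/2$ given by Lemma~\ref{lem} with $\eta/2$ in place of $\eta$. For small $\sigma$ the constant factors exceed $e^{-\eta/(2\sigma^2)}$, and so
\begin{equation}\label{eq:ball}
\Pr\big(\|\Gamma(\sigma B)-\Gamma(h)\|\le\delta\big)\ge\delta^3e^{-(\bar J+\eta)/\sigma^2}\qquad\text{for all }h\in\mathcal K,\ 0<\delta\le1 .
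\end{equation}

\section{Lower bounds to $\A(\mu_0,\mu_z)$}\label{app:aff}
For $\|\theta\|_\infty\le1$ we have $\Re F(\theta)>1/2$, so the map $Z(\theta)=(\ln|F(\theta)|,\angle F(\theta),\theta(1))$ is smooth there. In these coordinates, passing from $\mu_0$ to $\mu_z$ is translation by $z$. It suffices to find a measure dominated by the law of $Z(\sigma B)$ on $\{\sigma\|B\|_\infty\le1\}$ that has large affinity with its translate.

\subsection{Proof of \eqref{eq:A1}}
For $\|\theta\|_\infty\le2$ and $0<\tau\le1/2$, put $Z_\tau(\theta)=\mathrm{diag}(\tau^{-2},\tau^{-1},\tau^{-1})Z(\tau\theta)$. By Taylor expansion, $Z_\tau$ converges uniformly as $\tau\to0$ to
\[
Z_0(\theta)=\Big(-\tfrac12\Big[\int\theta^2-\Big(\int\theta\Big)^2\Big],\ \int\theta,\ \theta(1)\Big).
\]
The derivative of $\ln F(\tau\theta)$ in the direction $g$ is $j\tau\int g+O(\tau^2\|g\|_\infty)$. Hence the maps $Z_\tau$ have a common Lipschitz constant. At $h(t)=\sin2\pi t$, the derivative of $Z_0$ is $g\mapsto(-\int hg,\int g,g(1))$, which is onto.

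Apply Lemma~\ref{lem} to $Z_0$, with $\tilde Z=Z_\tau$ and $s=\sigma/\tau$. We obtain absolute constants $r,\tau_0,C$ such that, for $\sigma\le\tau\le\tau_0$, the law of $Z_\tau(sB)$ on $\{sB\in\mathcal U\}$ dominates $e^{-C\tau^2/\sigma^2}$ times Lebesgue measure on a ball of radius $r$.

Choose $\tau^2=\sigma^2+C'(|z_1|+z_2^2+z_3^2)$, with $C'$ so large that $(z_1/\tau^2,z_2/\tau,z_3/\tau)$ has length at most $r$. A small $c_0$ ensures $\tau\le\tau_0$. The ball and its translate by this vector share a ball of radius $r/2$. Thus $\A(\mu_0,\mu_z)\ge ce^{-C\tau^2/\sigma^2}$, which is \eqref{eq:A1}.

\subsection{Proof of \eqref{eq:A2}}
We prove that
\begin{equation}\label{eq:fisher}
\A(\mu_0,\mu_{(u,0,0)})\ge1-C\sigma^2-Cu^2/\sigma^4 .
\end{equation}
This gives \eqref{eq:A2} for $|u|\le c\sigma^2$. For larger $|u|$, \eqref{eq:A2} follows from \eqref{eq:A1}.

Let $e_0,\dots,e_7$ be the nonnegative tent functions on the intervals $[i/8,(i+1)/8]$, with unit norm in $\mathcal H$. Write $B=\sum_i\xi_ie_i+B^\perp$, where $\xi$ is standard Gaussian in $\mathbb R^8$ and independent of $B^\perp$. The operators $\partial_i$, $\nabla$, and $\mathrm{div}$ act on $\xi$. Define, for $0\le i\le7$,
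\[
p_i=\iint e_i(t)\cos\big(\sigma(B(t)-B(t'))\big)\dd t\dd t',\qquad
q_i=\frac1\sigma\iint e_i(t)e_0(t')\sin\big(\sigma(B(t)-B(t'))\big)\dd t\dd t',
\]
and let $\mathbf q=(q_1,\dots,q_7)$.

For $a,b\in\mathbb C$ write $[a,b]=\Im(\bar ab)$. Since $\partial_iF=j\sigma\int e_ie^{j\sigma B}$, we have $[F,\partial_iF]=\sigma p_i$ and $[\partial_0F,\partial_iF]=\sigma^3q_i$. The identity $[a,b]w+[b,w]a+[w,a]b=0$ then gives
\[
p_i\,\partial_0F-p_0\,\partial_iF=\sigma^2q_iF .
\]
Where $\mathbf q\ne0$, define a vector field $v$ on $\mathbb R^8$ by
\[
v_0=\frac{\sum_{i=1}^7q_ip_i}{\sigma^2\|\mathbf q\|^2},\qquad v_i=-\frac{q_ip_0}{\sigma^2\|\mathbf q\|^2}\quad(1\le i\le7).
\]
Then $v\cdot\nabla F=F$ and $v\cdot\nabla N=0$. With $Z=Z(\sigma B)$, this says $v\cdot\nabla Z=(1,0,0)$. The quantities $p_i$, $\nabla p_i$, and $\nabla q_i$ are bounded by absolute constants, so
\[
\|v\|\le C\sigma^{-2}\|\mathbf q\|^{-1},\qquad|\mathrm{div}\,v|\le C\sigma^{-2}\big(\|\mathbf q\|^{-1}+\|\mathbf q\|^{-2}\big).
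\]

Let $\mathcal G=\{\sigma\|B\|_\infty\le1/2\}$. Given $B^\perp$ and $\xi_0$, this event is a product of intervals in $\xi_1,\dots,\xi_7$, and $q_i$ depends only on $\xi_i$. On $\mathcal G$, for $1\le i\le7$,
\[
\partial_iq_i=\iint e_i(t)^2e_0(t')\cos\big(\sigma(B(t)-B(t'))\big)\dd t\dd t'\ge c .
\]
So the law of $\mathbf q$ restricted to $\mathcal G$ has density at most $C$ on $\mathbb R^7$. In particular,
\[
\Ex\big[1_{\mathcal G}\|\mathbf q\|^{-4}\big]\le C,\qquad\Pr(\mathcal G,\ \|\mathbf q\|\le\sigma)\le C\sigma^7 .
\]

Let $\omega(t)=\min\{t^+,1\}$ and $\chi=\omega(2-4\sigma\|B\|_\infty)\,\omega(2\|\mathbf q\|/\sigma-1)$. This cutoff is Lipschitz in $\xi$ and vanishes unless $\mathcal G$ holds and $\|\mathbf q\|\ge\sigma/2$. It satisfies $\Ex[\chi^2]\ge1-C\sigma^2$ and $\|\nabla\chi\|\le C1_{\mathcal G}(1+\|\mathbf q\|^{-1})$. For smooth $f$ on $\mathbb R^3$, Gaussian integration by parts gives
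\begin{equation}\label{eq:ibp}
\Ex\Big[\chi^2\frac{\partial f}{\partial z_1}(Z)\Big]=\Ex[f(Z)\chi\Xi],\qquad\Xi=\chi(\xi\cdot v-\mathrm{div}\,v)-2v\cdot\nabla\chi .
\end{equation}
The bounds above give $|\Xi|\le C\sigma^{-2}1_{\mathcal G}(1+\|\xi\|^2+\|\mathbf q\|^{-2})$, and hence $\Ex[\Xi^2]\le C\sigma^{-4}$.

Let $\varphi$ be a centered Gaussian density on $\mathbb R^3$, and put $f_\varphi(z)=\Ex[\chi^2\varphi(z-Z)]$. By \eqref{eq:ibp} and the Cauchy--Schwarz inequality, $(\partial f_\varphi/\partial z_1)^2\le f_\varphi(z)\,\Ex[\Xi^2\varphi(z-Z)]$. Thus $\int(\partial\sqrt{f_\varphi}/\partial z_1)^2\le\Ex[\Xi^2]/4$. Writing $f_\varphi^u$ for the translate by $(u,0,0)$, we get
\[
\A(f_\varphi,f_\varphi^u)=\Ex[\chi^2]-\frac12\int\Big(\sqrt{f_\varphi}-\sqrt{f^u_\varphi}\Big)^2\ge\Ex[\chi^2]-\frac{u^2}8\Ex[\Xi^2].
\]
Let the covariance of $\varphi$ tend to zero. Upper semicontinuity of $\A$ and $\chi^2\le1$ give \eqref{eq:fisher}.

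\section{A lower bound to the probability of a prescribed fade}\label{app:steer}
We prove \eqref{eq:steer}. Let $h_*$ attain \eqref{eq:J0}, and put $f(\lambda)=|F(\lambda h_*)|$. This function is continuous, with $f(0)=1$, $f(1)=0$, and $f<1$ on $(0,1]$. Choose $\lambda_1\in(0,1)$ with $f(\lambda_1)>0$ and $\lambda_1^2J_0\le\eta/3$. Set $b=\sqrt{f(\lambda_1)}$, and choose $\lambda_0\in(0,\lambda_1)$ with $f(\lambda_0)\ge b$.

By the intermediate value theorem, $|w|=f(\lambda)$ for some $\lambda\in[\lambda_0,\lambda_1]$ if $b^2\le|w|\le b$, and for some $\lambda\in[\lambda_1,1]$ if $|w|<b^2$. Let $h=\lambda h_*$, and choose $\psi$ with $e^{j\psi}F(h)=w$. The reversed path $\tilde h(t)=h(1-t)-h(1)$ has the same energy as $h$. If $\Theta_2=\psi$ modulo $2\pi$ and samples $2,\dots,L$ follow $h$ and $\tilde h$ alternately, then $H_n=w$ for all $n\ge2$.

For the first sample, let $\nu\in[0,2\pi]$ equal $\psi-\Theta(0)$ modulo $2\pi$. Take the path that rises from $0$ to $2\pi+\nu$, with slope $2\pi$ while its value lies in $[\nu,2\pi]$ and slope $4\pi$ otherwise. It takes unit time and has energy at most $8\pi^2$. Its values are uniformly distributed modulo $2\pi$, so its image under $\Gamma$ is $(0,2\pi+\nu)$. It gives $H_1=0$ and $\Theta_2=\psi$ modulo $2\pi$.

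If every $(F_n,N_n)$ is within $\delta/L$ of the value given by these paths, then every $H_n$ is within $n\delta/L\le\delta$ of its target. Each of the three families of paths has a compact image under $\Gamma$, so \eqref{eq:ball} applies with $\eta/3$ in place of $\eta$. By independence, the probability is at least
\[
(\delta/L)^{3L}\exp\Big(-\frac{8\pi^2+L(\bar J+\eta/3)}{\sigma^2}\Big),
\]
where $\bar J=\eta/3$ if $|w|\ge b^2$ and $\bar J=J_0$ otherwise. For $L\ge24\pi^2/\eta$ this implies \eqref{eq:steer}.

\end{document}
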